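# Average Derivative Estimation of an Index without Smoothing Bias: The Case of Independent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single index model the average derivative is needed only up to scale, so smoothing bias is harmless whenever it is proportional to the index vector. We ask which distributions of the regressors give the density weighted average derivative estimator (ADE) this property at one fixed bandwidth, whatever the index and the link function. We answer the question completely for independent regressors and a product kernel built from an even, Lipschitz, log-concave density $\kappa$ that is continuously differentiable, or piecewise so if the regressors have no atoms. No density is assumed for the regressors. Unless the estimator has mean zero for every regression function, the property holds if and only if the regressors, centered and divided by their bandwidths, have a common density $\rho$ with $\kappa*\rho\propto\rho^p$ for some $p\in(0,1)$. We prove that each $p$ gives exactly one such density, up to translation. It is normal only when the kernel is normal. For the triangular kernel the same theorem proves uniqueness of the solitary wave in an uncompressed chain of beads. With three or more independent regressors of full support, we also show that a fixed linear combination of product kernel ADEs with linearly independent kernel factors has the property only if each component has it.

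**Keywords:** Density weighted average derivative estimator, single index model, smoothing bias, combined estimator, nonlinear convolution equation.

**JEL Classification:** C14.

## 1. Introduction

Limited dependent variable models commonly have a conditional mean of the form $g(x)=\gamma(x^T\beta)$ with an unknown link $\gamma$. Every weighted average of $\nabla g$ is then a multiple of $\beta$. Powell, Stock and Stoker (1989), hereafter PSS, used this fact to estimate $\beta$ by a kernel estimator of the density weighted average derivative.

Most subsequent work concerns the whole vector of average derivatives, and removes its bias by letting the bandwidth vanish. Cattaneo, Crump and Jansson (2014) and Cattaneo, Farrell, Jansson and Masini (2024) developed asymptotics for very small bandwidths. Hristache, Juditsky and Spokoiny (2001) reduced the bias by iteratively adapting the shape of the kernel to the index. Xu, Jia, Chen and Chen (2026) study the efficiency of a different index estimator when smoothing does not vanish.

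Schafgans and Zinde-Walsh (2007), hereafter SZW, examined the bias caused by a density that is not smooth, and proposed a linear combination of estimators with different kernels and bandwidths; see also Schafgans and Zinde-Walsh (2010) and Kotlyarova, Schafgans and Zinde-Walsh (2021). Their simulations use independent regressors and product kernels. They show that the best bandwidth for the average derivative is often not the best one for the index, and SZW leave the choice of weights for the index to future work.

Only the part of the bias orthogonal to $\beta$ affects the index. We therefore ask for which independent regressors this part is exactly zero, at a given bandwidth, for all $\beta$ and $\gamma$. We call such a design *exact*.

Earlier results suggest that the answer is the normal distribution. Least squares is consistent up to scale for every index and link when the regressors are elliptical, and essentially only then (Brillinger, 1983; Ruud, 1986; Eaton, 1986; Li and Duan, 1989). Independent elliptical regressors are normal. Closest to our question, Stoker (1993) observed that smoothing a normal density with a normal kernel shrinks its score proportionally.

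We show that this answer is wrong for every kernel in our class except the normal one. Each kernel has its own one-parameter family of exact designs, given by the solutions of $\kappa*\rho\propto\rho^p$. On these designs smoothing merely changes the weight in the average derivative from the density $f$ to a multiple of $f^p$. When that weighted average is non-zero, a second order kernel with a fixed bandwidth estimates the index at the parametric rate in any dimension. A single regressor that is discrete, singular, skewed, bounded or multimodal rules out exactness.

The main step is to prove that the equation has only one solution. After rescaling it reads $v=\kappa*v^q$ with $q=1/p>1$, an equation familiar in the theory of nonlinear waves. Existence is known; see Friesecke and Wattis (1994), MacKay (1999) and Herrmann and Matthies (2020). The uniqueness results known to us concern special operators (for example Frank and Lenzmann, 2013), limiting regimes (Herrmann and Matthies, 2017) or a piecewise linear nonlinearity (Herrmann and Matthies, 2021). We are not aware of an earlier proof for all $q>1$ even for the triangular kernel, the case studied by English and Pego (2005). Our proof covers every even Lipschitz log-concave kernel and every $q>1$.

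Three ingredients of the proof are classical: total positivity of log-concave kernels (Karlin, 1968), the first step of the method of moving planes in integral form (Chen, Li and Ou, 2006), and sliding (Berestycki and Nirenberg, 1991). Albert (1992) applied total positivity to solitary waves on the Fourier side. The step we add is to show that the pointwise maximum of the scores of two solutions is again the score of a solution.

Section 2 gives the assumptions. Section 3 classifies the exact designs and treats combined estimators. Section 4 applies the results to the Tobit model, and Section 5 concludes. Proofs are in the Appendix.

## 2. General set-up and assumptions

We observe a random sample $(y^{(n)},x^{(n)})$, $n=1,\dots,N$, of $(y,x)\in R\times R^k$. Write $\mu$ for the distribution of $x$ (the design) and $g(x)=E(y|x)$. For a kernel $K$ on $R^k$, with the bandwidths absorbed in $K$, the PSS estimator is

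$$\hat\delta_N(K)=\frac{-2}{N(N-1)}\sum_{n\ne n'}y^{(n)}\,\nabla K(x^{(n)}-x^{(n')}).$$

Its expectation, for every $N\ge2$, is

$$\delta(g)=-2\int g\,\nabla\psi\,d\mu,\qquad \psi=K*\mu. \tag{1}$$

Except in Theorem 4(a) we take $K(z)=\prod_j\kappa_{h_j}(z_j)$, where $\kappa_h(t)=h^{-1}\kappa(t/h)$ and the bandwidths $h_1,\dots,h_k$ are fixed.

**Assumption 1.** *There are $k\ge2$ independent regressors $x_1,\dots,x_k$, with distributions $\mu_1,\dots,\mu_k$, and $E|y|<\infty$.*

**Assumption 2.** *(a) $\kappa$ is an even Lipschitz probability density that is non-increasing on $[0,\infty)$.*

*(b) Either $\kappa$ is continuously differentiable, or it is continuously differentiable outside a finite set and no $\mu_j$ has an atom.*

**Assumption 3.** *$\kappa$ is log-concave.*

The triangular, Epanechnikov, biweight, triweight, normal, logistic and Laplace kernels all satisfy Assumptions 2(a) and 3.

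Under Assumptions 1 and 2 we have $\psi(x)=\prod_ju_j(x_j)$ with $u_j=\kappa_{h_j}*\mu_j$. Each $u_j$ has a bounded continuous derivative, vanishes at infinity, and is positive on the support of $\mu_j$.

**Definition.** *The design is* degenerate *for $K$ if $\nabla\psi=0$ $\mu$-almost everywhere, so that $\delta(g)=0$ for every $g$. It is* exact *for $K$ if it is not degenerate and $\delta(g)$ is a multiple of $\beta$ whenever $g(x)=\gamma(x^T\beta)$ with $\beta\neq0$ and $\gamma$ bounded and Borel.*

Degeneracy occurs, for instance, with discrete regressors whose values are farther apart than the kernel reaches. Since $\nabla\psi$ is bounded, truncation extends the proportionality in the definition to all links with $E|g(x)|<\infty$.

## 3. The density weighted ADE and the index

We first reduce exactness to an equation in one variable.

**Theorem 1.** *Under Assumptions 1 and 2 the design is exact if and only if there is a $p\in(0,1)$, common to all regressors, such that each $x_j/h_j$ has a density $\rho$ solving*

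$$\kappa*\rho=C\rho^{\,p}\quad\text{for some }C>0. \tag{2}$$

*In that case, with $f$ the density of $x$, there is a constant $C_0>0$ such that*

$$\delta(g)=C_0\,E\left[f(x)^p\,\nabla g(x)\right] \tag{3}$$

*for every Lipschitz $g$ with $E|g(x)|<\infty$, whether or not $g$ has the index form.*

**Proof.** See Appendix.

Theorem 1 leaves open how many solutions (2) has, and whether they can be skewed or multimodal. The next theorem settles this.

**Theorem 2.** *Let Assumptions 2(a) and 3 hold and let $q>1$. Up to translation there is exactly one continuous function $v\ge0$, not identically zero and vanishing at $\pm\infty$, such that*

$$v=\kappa*v^q. \tag{4}$$

*It is positive, integrable, log-concave, symmetric about a point and twice continuously differentiable. It is infinitely differentiable if $\kappa$ has bounded support.*

*Consequently, for each $p\in(0,1)$ exactly one even density $\rho_p$ solves (2), and every density that solves (2) is a translate of $\rho_p$.*

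**Proof.** See Appendix.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) The design is exact if and only if, for some $p\in(0,1)$ and constants $m_j$,*

$$x_j=m_j+h_je_j,\qquad e_1,\dots,e_k\ \text{independent with density }\rho_p.$$

*(b) If the design is exact and one regressor is normal, then $\kappa$ and all the regressors are normal.*

*(c) If the same design is exact along a sequence of bandwidth vectors with $h_1\to0$, then $\kappa$ and all the regressors are normal.*

**Proof.** See Appendix.

*Example.* For the standard normal kernel, $\rho_p$ is the $N(0,p/(1-p))$ density. This is the case noticed by Stoker (1993).

For the Laplace kernel $\kappa(t)=e^{-|t|}/2$, the function $u=\kappa*\rho$ is the bounded solution of $u-u''=\rho$. The function $u(t)=\operatorname{sech}^a(t/a)$ satisfies $u-u''=(1+1/a)\operatorname{sech}^{a+2}(t/a)$. Taking $a=2p/(1-p)$ gives

$$\rho_p(t)\propto\operatorname{sech}^{2/(1-p)}\left(\frac{(1-p)\,t}{2p}\right).$$

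For instance, independent regressors with density $\frac38\operatorname{sech}^4(t/2)$ form an exact design at bandwidth one. This design is not elliptical.

*Remark.* The overlaps $r_n$ of neighboring beads in an uncompressed chain obey

$$\ddot r_n=(r_{n+1})_+^q-2(r_n)_+^q+(r_{n-1})_+^q,$$

with $q=3/2$ for Hertz contact. A wave $r_n(t)=v(n-ct)$ that vanishes at infinity satisfies $c^2v=\kappa*v_+^q$ with the triangular kernel (English and Pego, 2005). For $c\ne0$ this forces $v\geq0$, and rescaling $v$ removes $c$. By Theorem 2, the solitary wave of each speed $c\neq0$ is unique up to translation, for every $q>1$.

On an exact design the index can be estimated without undersmoothing, higher order kernels or smoothness of the link.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the design be exact and let $Ey^2<\infty$. Let $g(x)=\gamma(x^T\beta)$ with $\|\beta\|=1$, so that $\delta(g)=\lambda\beta$. Suppose that $\lambda>0$, as is the case when $\gamma$ is Lipschitz, non-decreasing and not constant. Then, at the fixed bandwidths,*

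$$\sqrt N\left(\frac{\hat\delta_N}{\|\hat\delta_N\|}-\beta\right)\xrightarrow{d}N\left(0,\ \lambda^{-2}P\Sigma P\right),$$

*where $P=I-\beta\beta^T$ and $\Sigma=4\operatorname{Var}\big(\nabla(K*(gf))(x)-y\nabla\psi(x)\big)$.*

**Proof.** See Appendix.

We now turn to linear combinations $\sum_sa_s\hat\delta_N(K_s)=\hat\delta_N(\sum_sa_sK_s)$. SZW show that weights of opposite signs can cancel the leading bias for a given regression function. One might hope that weights tailored to the design could cancel the bias of the index for all links at once. Part (a) below rules this out when there are at least three regressors of full support. Part (b) shows that log-concavity cannot be dropped from Theorem 2.

**Theorem 4.** *(a) Let Assumption 1 hold with $k\ge3$, and let each regressor have support $R$. Let $K_s(z)=\prod_j\kappa_{sj}(z_j)$ for $s=1,\dots,S$. Suppose that each $\kappa_{sj}$ has a bounded continuous derivative and is $O(e^{-\varepsilon|t|})$ for some $\varepsilon>0$. These kernels may be of any order and need not be symmetric. Suppose also that $\kappa_{1j},\dots,\kappa_{Sj}$ are linearly independent for each $j$. Then, for any non-zero constants $a_s$, the design is exact for $\sum_sa_sK_s$ if and only if it is exact for every $K_s$.*

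*(b) Let $\kappa$ satisfy Assumptions 2(a) and 3, and let $p\in(0,1)$. For every sufficiently large $H$ there is an $a\in(0,1)$ such that (2), with the kernel $a\kappa+(1-a)\kappa_H$, is solved by two different even densities.*

**Proof.** See Appendix.

In part (a), if just one component satisfies Assumptions 2 and 3, the design must be one of those in Corollary 1(a).

The support condition is needed. Let the regressors be uniform on $[-\frac12,\frac12]$, and let $\kappa$ be the quadratic B-spline, which equals $\frac34-t^2$ for $|t|\le\frac12$. At a common bandwidth $h\ge2$, the function $\psi$ is proportional on the cube to $\prod_j(c_h-x_j^2)$, with $c_h=\frac34h^2-\frac1{12}$. This is a polynomial of degree $k$ in $c_h$. Lagrange extrapolation from $k+1$ bandwidths therefore yields $\psi=\prod_j(\frac14-x_j^2)$ on the cube. This function vanishes on the boundary, so integration along directions orthogonal to $\beta$ shows that the combination is exact. By Corollary 1, none of its components is.

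## 4. The Tobit model

Exactness is a requirement on all links, so its failure might conceivably show only for unusual ones. In fact it shows in the model simulated by SZW, once an intercept is included. Let

$$y=\max(0,\ \alpha+x^T\beta+\epsilon),$$

with $\epsilon$ standard normal and independent of $x$. Then $g(x)=\gamma_0(\alpha+x^T\beta)$, where $\gamma_0(t)=t\Phi(t)+\phi(t)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $Ee^{\varepsilon\|x\|}<\infty$ for some $\varepsilon>0$. Suppose that the design is neither exact nor degenerate.*

*(a) For Lebesgue almost every $\beta$, the intercepts $\alpha$ for which $\delta(g)$ is a multiple of $\beta$ form a set with no finite accumulation point.*

*(b) If the regressors are identically distributed and the bandwidths are equal, this conclusion holds for every $\beta$ that has two non-zero coordinates of different absolute value.*

**Proof.** See Appendix.

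For all other intercepts the direction of $\hat\delta_N$ is inconsistent at the fixed bandwidths. By Corollary 1(b) this applies even to normal regressors with the biweight kernel.

SZW set $\beta=(1,1)^T$, which part (b) excludes. With identically distributed regressors and equal bandwidths, the two components of $\delta(g)$ then agree by symmetry, whatever the density. Two of the three designs in their Table A.3, the normal and the trimodal, have identically distributed regressors.

For the second order kernel at the cross-validated bandwidth, raising $N$ from 1000 to 2000 lowers the reported RMSE of the polar angle from 0.047 to 0.030 in the normal design and from 0.153 to 0.128 in the trimodal design. In the third design, whose two marginals differ, it moves from 0.224 to 0.241. This pattern is consistent with a bias in the index that the symmetric designs conceal.

## 5. Conclusions

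For independent regressors and the log-concave product kernels considered here, the designs on which smoothing leaves the index undisturbed form a single one-parameter family, up to location. The family is determined by the kernel, and it is normal only for the normal kernel. Under the conditions of Theorem 4(a), combining estimators does not enlarge it.

These results concern fixed bandwidths, and do not affect the usual consistency results for vanishing bandwidths. We have not classified exact designs for dependent regressors or for kernels that change sign. Theorem 4(a) does not cover two regressors, or weights that depend on the observed $y$.

## 6. Appendix

Lemma 1 gives the Fourier criterion used for Theorems 1, 4(a) and 5. Lemmas 2–4 give Theorem 2.

For a finite measure $M$ write $\hat M(\xi)=\int e^{i\xi^Tx}dM(x)$. Let $V_j$ be the signed measure $(\partial_j\psi)\mu$, and set

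$$D_{jl}(\xi)=\xi_l\hat V_j(\xi)-\xi_j\hat V_l(\xi).$$

**Lemma 1.** *Let $\nabla\psi$ be bounded and let $\beta\ne0$. Then $\delta(\gamma(x^T\beta))$ is a multiple of $\beta$ for every bounded Borel $\gamma$ if and only if $D_{jl}(t\beta)=0$ for all $t,j,l$.*

**Proof.** Let $\nu_{jl}$ be the image of $\beta_lV_j-\beta_jV_l$ under $x\mapsto x^T\beta$. By (1),

$$\beta_l\delta_j-\beta_j\delta_l=-2\int\gamma\,d\nu_{jl},\qquad t\,\hat\nu_{jl}(t)=D_{jl}(t\beta). \tag{A.1}$$

Both conditions therefore say that every $\nu_{jl}$ is zero. ■

For independent regressors and a product kernel, define the measures $A_j=u_j'\mu_j$ and $B_j=u_j\mu_j$ on $R$. For $j\neq l$,

$$D_{jl}(\xi)=\left[\xi_l\hat A_j(\xi_j)\hat B_l(\xi_l)-\xi_j\hat B_j(\xi_j)\hat A_l(\xi_l)\right]\prod_{m\ne j,l}\hat B_m(\xi_m). \tag{A.2}$$

**Proof of Theorem 1.** *Necessity.* By Lemma 1, $D_{jl}\equiv0$. Since $\hat B_m(0)>0$, the bracket in (A.2) vanishes identically. Fixing $\xi_l\ne0$ with $\hat B_l(\xi_l)\ne0$ gives $\hat A_j(t)=-ic_jt\hat B_j(t)$ for all $t$, with some constant $c_j$. Substituting this back shows that the $c_j$ are equal. Thus, in the sense of distributions,

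$$A_j=cB_j',\qquad j=1,\dots,k. \tag{A.3}$$

The constant $c$ is real because $A_j$ and $B_j'\ne0$ are real. It is non-zero because the design is not degenerate.

Fix $j$ and drop the subscript. By (A.3), $B'$ is a finite measure, so $B$ has a density $b$. Since $u>0$ on the support of $\mu$, the measure $\mu$ also has a density $f$. Hence $b=uf$ almost everywhere, and $b$ can be taken absolutely continuous with $cb'=u'f$.

On a component $I$ of the open set $\{u>0\}$ this reads $cb'=(u'/u)b$. Therefore $f=C_Iu^q$ almost everywhere on $I$, with $q=1/c-1$ and $C_I\ge0$. Some $C_I$ is positive. For that component, the closure of $I$ lies in the support of $\mu$, and hence in $\{u>0\}$. So $I$ is both open and closed, and $I=R$.

It remains to show that $q>1$. Symmetry of the kernel gives $\int_t^\infty u\ge\frac12\int_t^\infty f>0$ for every $t$. If $q<1$, then $f/u\to\infty$ at infinity, which contradicts this inequality. If $q=1$, then $f=u$, as both are densities, so $\hat f(t)(1-\hat\kappa(ht))=0$ for all $t$. This is impossible for small $t\neq0$. Thus $p=1/q\in(0,1)$, and rescaling by $h$ gives (2).

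*Sufficiency.* Equation (2) gives $f_j=C_ju_j^q$ with $q=1/p$. Hence $f\nabla\psi=c\nabla W$, where $W=f\psi$ and $c=1/(1+q)$. The function $W$ is continuously differentiable, and $W$ and $\nabla W$ are integrable. For $e\perp\beta$, integration along lines parallel to $e$ gives

$$\int\gamma(x^T\beta)\,e^T\nabla W\,dx=0.$$

As $\nabla W\not\equiv0$, the design is exact.

For bounded Lipschitz $g$, integration by parts gives $\delta(g)=2c\int W\nabla g$. This is (3), because $\psi$ is a positive multiple of $f^p$. Truncation and dominated convergence remove the boundedness of $g$. ■

The next lemma is the standard variational construction. We include it because Theorem 4(b) also uses it. Put $r=1+p\in(1,2)$, with conjugate exponent $r'=1+q>2$. Let $\mathcal F$ be the set of even functions $F\ge0$ that are non-increasing on $(0,\infty)$ and satisfy $\|F\|_r\le1$. Let $Q(F)=\int F\,(\kappa*F)$.

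**Lemma 2.** *Under Assumption 2(a), $\mathcal F$ is weakly sequentially compact in $L^r$, and $Q$ is weakly sequentially continuous on $\mathcal F$. The maximum $\Lambda$ of $Q$ on $\mathcal F$ is also its maximum on the unit ball of $L^r$. Every maximizer in $\mathcal F$ has norm one, is integrable, and satisfies $\kappa*F=\Lambda F^p$.*

**Proof.** The set $\mathcal F$ is bounded, closed and convex, hence weakly sequentially compact. If $F_n\to F$ weakly in $\mathcal F$, then $\kappa*F_n\to\kappa*F$ pointwise. Each $\kappa*F_n$ is even, is non-increasing on $(0,\infty)$, and has $L^r$ norm at most one. It is therefore bounded by $\min(\|\kappa\|_{r'},|2t|^{-1/r})$, which lies in $L^{r'}$. So the convergence holds in $L^{r'}$, and $Q(F_n)\to Q(F)$.

By Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), $Q(F)$ does not decrease when $F$ is replaced by the symmetric decreasing rearrangement of $|F|$. A maximizer in $\mathcal F$ thus maximizes $Q$ over the unit ball. Homogeneity gives $\|F\|_r=1$, and the first order condition is $\kappa*F=\Lambda F^p$.

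Multiply $F$ by a constant so that $v=\kappa*F=F^p$. Then $v$ is continuous, vanishes at infinity and solves (4). Choose $T$ such that $v^{q-1}\le\frac12$ outside $[-T,T]$. Then $v\le w+\frac12\kappa*v$, where $w=\kappa*(F1_{[-T,T]})$ is integrable. Since $v$ is bounded, iteration gives $v\le\sum_{n\ge0}2^{-n}\kappa^{*n}*w$. Hence $v$ and $F=v^q$ are integrable. ■

In Lemmas 3 and 4, Assumptions 2(a) and 3 hold. A *solution* is a continuous $v\ge0$, not identically zero and vanishing at $\pm\infty$, that satisfies (4). We write $F=v^q$ and call $\sigma=-F'/F$ the score of the solution.

**Lemma 3.** *A solution is positive and has the differentiability stated in Theorem 2. Its score satisfies*

$$\liminf_{x\to+\infty}\sigma(x)>0>\limsup_{x\to-\infty}\sigma(x).$$

**Proof.** The kernel is positive on an interval around zero. By (4), the set $\{v>0\}$ contains a neighborhood of fixed radius of each of its points, so it is all of $R$.

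Since $\kappa'$ is integrable, $v'=\kappa'*F$ is bounded and continuous. The same then holds for $F'=qv^{q-1}v'$ and for $v''=\kappa'*F'$. If $\kappa$ has bounded support, the argument can be repeated locally to every order.

We next show that $v$ is eventually monotone. Choose $t_0$ such that $qv^{q-1}\le\frac12$ on $[t_0,\infty)$. For $t\ge t_0$ and $x>t$ put $d(x)=v(x)-v(2t-x)$. Then

$$d(x)=\int_t^\infty\left[\kappa(x-z)-\kappa(x+z-2t)\right]\left[F(z)-F(2t-z)\right]dz.$$

The first bracket lies between $0$ and $\kappa(x-z)$. The second is at most $qv(z)^{q-1}d_+(z)\le\frac12d_+(z)$. Thus $\sup d_+\le\frac12\sup d_+$, and $d\le0$. As $t\geq t_0$ is arbitrary, $v$ is non-increasing on $[t_0,\infty)$.

Now choose $z_0>0$ with $0<\kappa(z_0)<\kappa(0)$. By log-concavity there is a $c_0>0$ such that $|\kappa'|\ge c_0\kappa$ almost everywhere on $(z_0,\infty)$. In particular $c_1=\kappa(z_0)-\kappa(z_0+1)>0$. For $x\ge t_0+z_0+1$ define

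$$M(x)=\int_0^\infty|\kappa'(z)|F(x-z)\,dz.$$

Monotonicity gives $M(x)\ge c_1F(x-z_0)$. Splitting $v(x)=\int\kappa(z)F(x-z)dz$ at $0$ and $z_0$, we obtain

$$v(x)\le F(x)+F(x-z_0)+c_0^{-1}M(x)\le F(x)+(c_0^{-1}+c_1^{-1})M(x).$$

On the other hand,

$$-v'(x)=\int_0^\infty|\kappa'(z)|\left[F(x-z)-F(x+z)\right]dz\ge M(x)-\kappa(0)F(x).$$

Since $F/v\to0$, the lower limit of $\sigma=-qv'/v$ at $+\infty$ is positive. Applying this to $v(-x)$ gives the other inequality. ■

**Lemma 4.** *If $\sigma_1$ and $\sigma_2$ are the scores of two solutions, then either $\sigma_1\ge\sigma_2$ everywhere or $\sigma_1\le\sigma_2$ everywhere.*

**Proof.** Let $F_1,F_2$ be the corresponding functions, so that $\kappa*F_i=F_i^p$. Define

$$\sigma=\max(\sigma_1,\sigma_2),\qquad F(x)=\exp\Big(-\int_0^x\sigma\Big),\qquad U=\kappa*F.$$

The function $F$ is positive and continuously differentiable. By Lemma 3 it is monotone in each tail and decays exponentially. Hence $F$ and $F'$ are integrable, and $U'=\kappa*F'$ is continuous.

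*Step 1: $-U'/U\ge p\sigma$.* For $x<\bar x$ and $z<\bar z$ put

$$\Delta=\kappa(x-z)\kappa(\bar x-\bar z)-\kappa(x-\bar z)\kappa(\bar x-z).$$

The arguments in the first product lie between those in the second and have the same sum. Log-concavity therefore gives $\Delta\ge0$.

The ratio $L=F/F_1$ is non-increasing because $\sigma\ge\sigma_1$. With $U_1=\kappa*F_1$,

$$U(x)U_1(\bar x)-U(\bar x)U_1(x)=\iint_{z<\bar z}\Delta\,F_1(z)F_1(\bar z)\left[L(z)-L(\bar z)\right]dz\,d\bar z\ \ge0. \tag{A.4}$$

So $U/U_1$ is non-increasing, which means that $-U'/U\ge-U_1'/U_1=p\sigma_1$. The same argument applies to $\sigma_2$.

*Step 2: equality holds.* Since $\kappa$ is even, $\int FU'=\int F'U$. The sum of these two integrals is $\int(FU)'=0$, so both are zero. Therefore

$$\int FU\left(-\frac{U'}{U}-p\sigma\right)=-\int FU'+p\int F'U=0.$$

The integrand is continuous, and it is non-negative by Step 1. Hence $-U'/U=p\sigma$ everywhere. It follows that $U/U_1$ is a constant multiple of $L^p$.

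*Step 3: the scores cannot cross.* Suppose that $\sigma_1(x_0)>\sigma_2(x_0)$ at some point. Then $L$ is constant near $x_0$, so $J=\{x:L(x)=L(x_0)\}$ is a closed interval with non-empty interior.

Suppose that $J$ has a finite endpoint $t$. Then $L(z)>L(\bar z)$ whenever $z<t<\bar z$. Choose $x<\bar x$ in $J$, one of them equal to $t$. By Step 2 the left side of (A.4) is zero, so $\Delta=0$ for almost all $z<t<\bar z$. However, with $G$ the distribution function of $\kappa$,

$$\begin{aligned}\iint_{z<t<\bar z}\Delta\,dz\,d\bar z&=G(t-x)\left[1-G(t-\bar x)\right]-\left[1-G(t-x)\right]G(t-\bar x)\\&=G(t-x)-G(t-\bar x).\end{aligned}$$

This is positive, because $[t-\bar x,t-x]$ has positive length and contains zero. The contradiction shows that $J=R$. Thus $\sigma=\sigma_1$, that is, $\sigma_1\ge\sigma_2$ everywhere. ■

**Proof of Theorem 2.** Lemma 2 provides an even integrable solution, and Lemma 3 gives positivity and differentiability.

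Let $v_1,v_2$ be two solutions. Translates of solutions are solutions, so by Lemma 4 the closed sets

$$T_+=\{\tau:\sigma_2(\cdot+\tau)\ge\sigma_1\},\qquad T_-=\{\tau:\sigma_2(\cdot+\tau)\le\sigma_1\}$$

cover $R$. At a maximum point of $v_1$ we have $\sigma_1=0$. Lemma 3 then shows that large positive $\tau$ are not in $T_-$, and that large negative $\tau$ are not in $T_+$. Both sets are therefore non-empty. Since $R$ is connected, they share a point $\tau$. For this $\tau$ we have $v_2(\cdot+\tau)=av_1$ with some $a>0$, and (4) gives $a=a^q$. Hence $a=1$.

For log-concavity, apply Lemma 4 to $\sigma$ and $\sigma(\cdot+\tau)$ with $\tau>0$. The alternative $\sigma(\cdot+\tau)\le\sigma$ would give $\sigma(n\tau)\le\sigma(-n\tau)$ for all $n\ge1$, contrary to Lemma 3. So $\sigma$ is non-decreasing.

Finally, if a density $\rho$ solves (2), then $F=C^{-1/(1-p)}\rho$ satisfies $\kappa*F=F^p$, and $v=\kappa*F$ is a solution of (4). Conversely, a solution $v$ gives the density $v^q/\int v^q$, which solves (2). ■

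**Proof of Corollary 1.** Part (a) combines Theorems 1 and 2.

For (b), if $\rho_p$ is normal, then so is $\kappa*\rho_p=C\rho_p^p$. Dividing characteristic functions shows that $\kappa$ is normal. By (a), all the regressors are normal.

For (c), let $f$ be the density of $x_1$ and let $\ell=\log f$. By Theorem 2 and the proof of Lemma 3, $f$ is bounded, positive and twice continuously differentiable, and $f$ and $f'$ vanish at infinity. At each exact bandwidth $h=h_1$, the function $h^{-2}[\log(\kappa_h*f)-\ell]$ lies in the span of $1$ and $\ell$. As $h\to0$ it converges pointwise to $\frac12(f''/f)\int t^2\kappa(t)dt$. A finite dimensional space is closed under pointwise limits, so

$$f''=f\,(a_0+a_1\ell)$$

for some constants $a_0,a_1$. Multiplying by $2f'$ and integrating from infinity gives $(\ell')^2=a_0-a_1/2+a_1\ell$. Since $f''/f=\ell''+(\ell')^2$, we obtain $\ell''=a_1/2$. Thus $x_1$ is normal, and (b) applies. ■

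**Proof of Theorem 3.** The estimator is a U-statistic with the symmetric kernel $-(y-\tilde y)\nabla K(x-\tilde x)$. This kernel is square integrable and does not depend on $N$. Its conditional expectation given $(y,x)$ is $\nabla(K*(gf))(x)-y\nabla\psi(x)$. Hoeffding's (1948) central limit theorem gives $\sqrt N(\hat\delta_N-\lambda\beta)\xrightarrow{d}N(0,\Sigma)$, and the delta method gives the result. The sufficient condition for $\lambda>0$ follows from (3), since $f>0$ everywhere. ■

**Proof of Theorem 4.** (a) Define $u_{sj}$, $A_{sj}$ and $B_{sj}$ for each component as above. We claim that $B_{1j},\dots,B_{Sj}$ are linearly independent for each $j$.

Suppose that $\sum_sc_sB_{sj}=0$. The continuous function $(\sum_sc_s\kappa_{sj})*\mu_j$ then vanishes $\mu_j$-almost everywhere, and hence everywhere. Since $\hat\mu_j\ne0$ near zero, the real analytic function $\sum_sc_s\hat\kappa_{sj}$ vanishes near zero, and hence identically. So every $c_s$ is zero, which proves the claim.

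In particular $u_{1j},\dots,u_{Sj}$ are linearly independent. Therefore $\psi\not\equiv0$, both for the combination and for each component. Since $\psi$ vanishes at infinity and $\mu$ has full support, none of these cases is degenerate.

For the combination, $D_{jl}$ is the sum over $s$ of $a_s$ times the expression (A.2) for $K_s$. As $k\ge3$, the product over $m\ne j,l$ is not empty. By the claim, the $S$ functions $\prod_{m\ne j,l}\hat B_{sm}(\xi_m)$ are linearly independent. The brackets in (A.2) depend only on $(\xi_j,\xi_l)$, so the sum vanishes identically if and only if every bracket does. Lemma 1 completes the proof.

(b) Define

$$Q_H(F)=Q\big(H^{1/r}F(H\,\cdot)\big)=H^{2/r-1}\int F\,(\kappa_H*F).$$

The rescaling preserves both $\mathcal F$ and the $L^r$ norm, so $Q_H$ also has maximum $\Lambda$.

Split $F\in\mathcal F$ as $F_{\rm in}+F_{\rm out}$ at $|t|=\sqrt H$. As $H\to\infty$, uniformly over $\mathcal F$,

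$$\|\kappa*F_{\rm out}\|_{r'}\le\big\||2t|^{-1/r}1_{|t|>\sqrt H}\big\|_{r'}\to0,$$

$$H^{2/r-1}\|\kappa_H*F_{\rm in}\|_{r'}\le H^{-1/r'}\|\kappa\|_{r'}\,(2\sqrt H)^{1/r'}\to0.$$

It follows that $Q(F)\le\Lambda\|F_{\rm in}\|_r^2+o(1)$ and $Q_H(F)\le\Lambda\|F_{\rm out}\|_r^2+o(1)$. One of these two norms is at most $2^{-1/r}$, and $2^{-2/r}<\frac12$. So for large $H$,

$$\min\big(Q(F),Q_H(F)\big)<\Lambda/2\quad\text{for all }F\in\mathcal F. \tag{A.5}$$

For $\theta\in[0,1]$ maximize $\theta Q+(1-\theta)Q_H$ over $\mathcal F$. The maximum is at least $\Lambda/2$, so by (A.5) no maximizer has $Q=Q_H$.

By Lemma 2, the set of $\theta$ that have a maximizer with $Q\ge Q_H$ is closed, and it contains $1$. The set of $\theta$ that have a maximizer with $Q\le Q_H$ is closed, and it contains $0$. The two sets cover $[0,1]$, so some $\theta$ lies in both. That $\theta$ has two different maximizers.

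Now $\theta Q+(1-\theta)Q_H$ is a positive multiple of the quadratic form of a kernel $a\kappa+(1-a)\kappa_H$, which satisfies Assumption 2(a). By Lemma 2 both maximizers are integrable and have norm one, so they are not proportional. Normalized to integrate to one, they are two different even densities that solve (2) for this kernel. Theorem 2 excludes $a=0$ and $a=1$. ■

**Proof of Theorem 5.** Suppose first that $D_{jl}(t\beta)\ne0$ for some $t,j,l$, so that $\nu_{jl}\ne0$. By (A.1),

$$\beta_l\delta_j-\beta_j\delta_l=-2\int\gamma_0(\alpha+z)\,d\nu_{jl}(z).$$

The second derivative of this expression in $\alpha$ is $-2\int\phi(\alpha+z)\,d\nu_{jl}(z)$. That function is entire, and it is not identically zero because its Fourier transform is not. So $\beta_l\delta_j-\beta_j\delta_l$ is a non-zero analytic function of $\alpha$, and its zeros have no finite accumulation point. It remains to find such $t,j,l$ in each case.

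(a) By Lemma 1 some $D_{jl}$ is not identically zero. The moment condition makes it real analytic, so $D_{jl}(\beta)\ne0$ for almost every $\beta$.

(b) Here $A_j=A$ and $B_j=B$ for all $j$, and $\hat A(0)=0$ because $\kappa'$ is odd. Hence $\chi(t)=\hat A(t)/(-it\hat B(t))$ is analytic near zero. For small $t$, (A.2) becomes

$$D_{jl}(t\beta)=-it^2\beta_j\beta_l\left[\chi(t\beta_j)-\chi(t\beta_l)\right]\prod_{m=1}^k\hat B(t\beta_m).$$

Take $0<|\beta_j|<|\beta_l|$, and suppose that this vanishes for all $t$. Then $\chi(t)=\chi(t\beta_j/\beta_l)$ near zero, and iteration gives $\chi(t)=\chi(0)$ there. By analyticity $\hat A(t)=-i\chi(0)t\hat B(t)$ for all $t$. Every $D_{jl}$ then vanishes identically, so the design is exact or degenerate. This contradicts the hypothesis. ■
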